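\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\lang}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\vG}{\vec G}
\newcommand{\vH}{\vec H}
\newcommand{\vI}{\vec I}
\newcommand{\vJ}{\vec J}
\newcommand{\see}{\mathsf{see}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\cell}{\mathsf{cell}}
\newcommand{\word}{\mathsf{word}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\fresh}{\mathsf{fresh}}
\newcommand{\id}{\mathrm{id}}

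\title{Resolving Asynchronous Common Knowledge:\\ Finite Axiomatization and Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of \emph{Resolving Asynchronous Distributed Knowledge}, by Balbiani, van Ditmarsch and Lerouvillois, groups of agents pool all they know, unnoticed by the other agents. Their axiomatization has an infinitary rule, and their language lacks common knowledge. We add common knowledge, and more generally common distributed knowledge, with unrestricted nesting. For every finite set of agents we give a sound and complete axiomatization of the extended logic by finitely many schemata and finitary rules. We also determine the complexity of satisfiability for each fixed number of agents. In both the original and the extended language it is NP-complete for one agent, \textsc{ExpTime}-complete for two, \textsc{NExpTime}-complete for three, and \textsc{2ExpTime}-complete for four or more. The lower bound for two agents uses the empty group, which the original language allows. The lower bounds for three or more agents use only distributed knowledge of non-empty groups.
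\end{abstract}

\section{Introduction}

Ada ($a$) knows $p$, and Ben ($b$) and Cleo ($c$) do not, even jointly. Ada meets Cleo in private and they tell each other everything. Later Cleo meets Ben. All three now know $p$, but Ada does not know that Ben knows it. If Ada next meets Ben she learns this too, but Cleo does not know that she has learnt it. Further meetings in pairs never make $p$ common knowledge among the three, whereas one meeting of all three would. Although the facts stopped spreading after the second meeting, higher-order knowledge keeps changing, and so it keeps a record of who met whom. How much of that record can a formula read? We show that it only reads short subsequences of the list of meetings, even if it contains common knowledge. We also show that this is enough to address exponentially many memory cells.

Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} introduced a logic for such meetings, which are called resolutions. Their main theorem is the completeness of an axiomatization with an infinitary rule. They ask, among other things, for a finitary axiomatization, for the decidability and complexity of satisfiability, and for an extension with common knowledge. We strengthen their theorem in two ways, for any fixed finite set of agents. Theorem~\ref{thm.complete} gives a finite complete axiomatization of the language extended with common distributed knowledge. Theorem~\ref{thm.complexity} gives the exact complexity of both languages. We first discuss the work on which we build.

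{\bf Distributed and common knowledge.}
Both notions are studied in \cite{HM90}, and classical completeness proofs are in \cite{FHV,HM92}. Resolution modalities are due to {\AA}gotnes and W\'ang \cite{AW}, whose semantics is synchronous. Baltag and Smets \cite{BS} introduced and axiomatized common distributed knowledge, in order to obtain reduction axioms for synchronous sharing. Our treatment of the static logic combines these standard methods with type elimination \cite{Pratt} and a model construction from \cite{BD}. We claim no novelty for that part.

{\bf Asynchrony and gossip.}
That nested knowledge requires chains of communication goes back to \cite{CM}, and that common knowledge requires simultaneity to \cite{HM90}. Commuting independent actions and extracting the causal past of a group are basic operations on Mazurkiewicz traces \cite{DR}. Van Ditmarsch, van der Hoek and Kuijer \cite{DHK} axiomatize and decide logics of gossip, including asynchronous ones. The idea that finitely many histories suffice for a given formula occurs there. Apt and Wojtczak \cite{AptW} prove decidability for a gossip logic with non-nested common knowledge. Their argument that a call can be deleted when some member of the group misses it is one step of our Proposition~\ref{prop.key}. In these gossip logics the initial situation is fixed, whereas here it is an arbitrary epistemic model.

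{\bf Subsequences and complexity.}
Our upper bounds use Simon's congruence on words \cite{Simon}, and the bound on its index by Karandikar, Kufleitner and Schnoebelen \cite{KKS}. Our lower bounds are in the spirit of those for two-dimensional modal logics \cite{Marx,ALT}. The difficulty here is that atoms do not depend on the second dimension, the history, so that it must be read through nested knowledge.

{\bf Overview of content.}
Section~\ref{sec.old} recalls the logic of \cite{BDL}. Section~\ref{sec.new} adds common distributed knowledge and translates the result into a static logic. Section~\ref{sec.ax} contains the axiomatization and Section~\ref{sec.cx} the complexity bounds. Section~\ref{sec.end} lists remaining questions.

\section{Resolving asynchronous distributed knowledge}\label{sec.old}

The definitions in this section are from \cite{BDL}. Fix a finite non-empty set $A$ of agents and a countably infinite set $P$ of atoms. A \emph{group} is any subset of $A$, and $ab$ stands for $\{a,b\}$. The language $\lang_{DR}$ is given by $\phi::=p\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid D_B\phi\mid R_E\phi$, with $p\in P$ and $B,E$ groups. We write $K_a$ for $D_{\{a\}}$ and $\hat D_B$ for $\neg D_B\neg$. A \emph{model} $M=(W,\sim,V)$ has an equivalence relation $\sim_a$ on $W$ for each agent and a valuation $V$. We put ${\sim_B}:=\bigcap_{b\in B}{\sim_b}$, with ${\sim_\emptyset}=W\times W$.

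A \emph{history} is a finite sequence $\vG=E_1.\cdots.E_k$ of groups, which we also call its \emph{letters}. The empty history is $\epsilon$, and $R_{\vG}$ abbreviates $R_{E_1}\cdots R_{E_k}$. The \emph{resolution relations} $\approx_a$ are the least equivalence relations on histories such that
\[
\vG.E\approx_a\vG\ \text{ if } a\notin E,\qquad\quad
\vG.E\approx_a\vH.E\ \text{ if } a\in E\text{ and }\vG\approx_b\vH\text{ for all }b\in E.
\]
Again ${\approx_B}:=\bigcap_{b\in B}{\approx_b}$. The \emph{view} of $B$ is given by $\see_B(\epsilon):=B$, by $\see_B(\vG.E):=\see_{B\cup E}(\vG)$ if $E$ meets $B$, and by $\see_B(\vG.E):=\see_B(\vG)$ otherwise. A \emph{state} is a pair of a world and a history, and
\[
(w,\vG)\simeq_B(v,\vH)\quad\text{iff}\quad w\sim_{\see_B(\vG)}v\ \text{ and }\ \vG\approx_B\vH .
\]
Truth is defined by the usual Boolean clauses and
\[\begin{array}{lll}
M,w,\vG\models p&\text{iff}&w\in V(p)\\
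M,w,\vG\models D_B\phi&\text{iff}&M,v,\vH\models\phi\text{ whenever }(w,\vG)\simeq_B(v,\vH)\\
M,w,\vG\models R_E\phi&\text{iff}&M,w,\vG.E\models\phi .
\end{array}\]
A formula is \emph{$\ast$-valid} if it holds at all states of all models, and \emph{$\epsilon$-valid} if it holds at all those with empty history. Whether the two notions agree is left open in \cite{BDL}. The main theorem there is that the $\epsilon$-valid formulas of $\lang_{DR}$ are the theorems of a system {\bf RAD}. This system derives $R_{\vG}D_B\phi$ from the infinitely many premises $D_{\see_B(\vG)}R_{\vH}\phi$ with $\vH\approx_B\vG$, also inside suitable contexts. Our proofs do not use that theorem.

\section{Resolving asynchronous common knowledge}\label{sec.new}

A \emph{family} $\cB$ is a non-empty set of groups. Let $\sim_\cB$ and $\simeq_\cB$ be the transitive closures of $\bigcup_{B\in\cB}{\sim_B}$ and $\bigcup_{B\in\cB}{\simeq_B}$.

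\begin{definition}[Language and semantics]
The language $\lang_{CR}$ is given by $\phi::=p\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid C_\cB\phi\mid R_E\phi$, with the new clause
\[
M,w,\vG\models C_\cB\phi\quad\text{iff}\quad M,v,\vH\models\phi\text{ whenever }(w,\vG)\simeq_\cB(v,\vH).
\]
\end{definition}

We identify $D_B$ with $C_{\{B\}}$. Ordinary common knowledge in a non-empty group $B$ is the case $\cB=\{\{b\}\mid b\in B\}$. The fragment without resolution modalities is $\lang_C$. It also has the usual \emph{static} semantics $M,w\models_s\theta$, without histories, in which $C_\cB$ is the box for $\sim_\cB$. The two semantics differ even at the empty history.

{\bf The past of a family.}
A letter is \emph{visible} to $\cB$ if it meets every member of $\cB$. Let $\inv(\cB)$ be the set of all other letters, the \emph{invisible} ones. With $\cB+E:=\{B\cup E\mid B\in\cB\}$ we have
\begin{equation}\label{eq.inv}
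F\in\inv(\cB+E)\quad\text{iff}\quad F\in\inv(\cB)\text{ and }F\cap E=\emptyset .
\end{equation}
The \emph{past} $\partial_\cB(\vG)$ is defined by $\partial_\cB(\epsilon):=\epsilon$ and
\[
\partial_\cB(\vG.E):=\partial_\cB(\vG)\ \text{ if }E\in\inv(\cB),\qquad
\partial_\cB(\vG.E):=\partial_{\cB+E}(\vG).E\ \text{ otherwise.}
\]
By (\ref{eq.inv}), this amounts to scanning $\vG$ from right to left and keeping a letter iff it is visible to $\cB$ or meets a letter already kept. Let $\ag(\vG)$ be the union of the letters of $\vG$, and put
\[\see_\cB(\vG):=\cB+\ag(\partial_\cB(\vG)).\]
Then $\see_\cB(\vG.E)$ is $\see_\cB(\vG)$ for invisible $E$ and $\see_{\cB+E}(\vG)$ for visible $E$. In particular $\see_{\{B\}}(\vG)=\{\see_B(\vG)\}$. We write $\partial_a$ for $\partial_{\{\{a\}\}}$.

Write $\vG\sqsubseteq\vH$ if $\vG$ is a (not necessarily contiguous) subsequence of $\vH$. Write $\vG\equiv\vH$ if $\vH$ is obtained from $\vG$ by repeatedly swapping adjacent disjoint letters.

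\begin{lemma}\label{lem.scan}
(1) If $\vG\sqsubseteq\vH$, then $\partial_\cB(\vG)\sqsubseteq\partial_\cB(\vH)$.
(2) $\vG\equiv\partial_\cB(\vG).\vI$ for some $\vI\in\inv(\cB)^\ast$.
(3) $\partial_\cB(\partial_\cB(\vG).\vI)=\partial_\cB(\vG)$ for all $\vI\in\inv(\cB)^\ast$.
\end{lemma}
\begin{proof}
(1) By induction from right to left, an occurrence kept in the scan of $\vG$ is kept in that of $\vH$. (2) A discarded letter is invisible and is disjoint from all kept letters to its right. (3) The scan discards $\vI$, and then keeps each letter for the same reason as before.
\end{proof}

\begin{lemma}\label{lem.trace}
(1) If $\vG\equiv\vH$, then $\vG\approx_A\vH$.
(2) If $B\in\cB$ and $\vG\approx_B\vH$, then $\partial_\cB(\vG)\equiv\partial_\cB(\vH)$.
\end{lemma}
\begin{proof}
Define terms by $\tau_a(\epsilon):=\bot$, by $\tau_a(\vG.E):=\tau_a(\vG)$ if $a\notin E$, and by $\tau_a(\vG.E):=\langle E,(\tau_b(\vG))_{b\in E}\rangle$ if $a\in E$. Then $\vG\approx_a\vH$ iff $\tau_a(\vG)=\tau_a(\vH)$. From left to right, equality of terms satisfies the clauses defining $\approx_a$. For the converse use induction on $|\vG|+|\vH|$, for all agents at once: a last letter without $a$ can be removed, and otherwise both histories are empty or both end in the same $E$, and the second clause applies. Swapping adjacent disjoint letters changes no $\tau_a$, which gives (1).

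For (2), give the \emph{name} $\langle E,(\tau_b(\vJ))_{b\in E}\rangle$ to an occurrence of a non-empty letter $E$ that follows the prefix $\vJ$. The immediate subterms of a name, other than $\bot$, name earlier occurrences that meet $E$. Conversely, if two occurrences share an agent, then the name of the earlier is a proper subterm of the name of the later. So different occurrences have different names, and the scan keeps exactly the occurrences whose name is a subterm of the name of a visible occurrence.

The names of the occurrences in $\vG$ that contain $b$ are the subterms of $\tau_b(\vG)$ whose letter contains $b$. Every visible letter contains some $b\in B$. Hence the visible occurrences of $\vG$ and $\vH$ have the same names, and so do the kept occurrences. Two kept occurrences that share an agent come in the same order in both histories, namely the subterm order. Sorting $\partial_\cB(\vG)$ into $\partial_\cB(\vH)$ by swapping adjacent inverted pairs therefore swaps only disjoint letters.
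\end{proof}

Taking $\cB=\{B\}$ in (2), we see that $\vG\approx_B\vH$ implies $\see_B(\vG)=\see_B(\vH)$. So all $\simeq_B$ and $\simeq_\cB$ are equivalence relations. By (1) and an induction on formulas,
\begin{equation}\label{eq.swap}
\text{if }\vG\equiv\vH,\text{ then }(w,\vG)\text{ and }(w,\vH)\text{ satisfy the same formulas.}
\end{equation}
We can now separate the two coordinates of a state in the clause for $C_\cB$.

\begin{proposition}\label{prop.key}
$M,w,\vG\models C_\cB\phi$ iff $M,v,\partial_\cB(\vG).\vI\models\phi$ for all $v$ with $w\sim_{\see_\cB(\vG)}v$ and all $\vI\in\inv(\cB)^\ast$.
\end{proposition}
\begin{proof}
Let $\vJ=\partial_\cB(\vG)$ and $S=\ag(\vJ)$. Let $X$ be the set of states $(v,\vH)$ with $w\sim_{\cB+S}v$ and $\partial_\cB(\vH)\equiv\vJ$. It contains $(w,\vG)$. By Lemma~\ref{lem.scan}, its histories are, up to $\equiv$, the $\vJ.\vI$ with $\vI\in\inv(\cB)^\ast$. By (\ref{eq.swap}) it suffices to show that $X$ is a $\simeq_\cB$-class.

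Let $(v,\vH)\in X$ and $(v,\vH)\simeq_B(v',\vH')$ with $B\in\cB$. Then $\partial_\cB(\vH')\equiv\vJ$ by Lemma~\ref{lem.trace}. Letters visible to $\cB$ are visible to $\{B\}$, so every occurrence kept for $\cB$ is kept for $\{B\}$. Hence $\see_B(\vH)\supseteq B\cup S$ and $v\sim_{B\cup S}v'$. Thus $(v',\vH')\in X$.

It remains to connect any $(v,\vH)\in X$ to $(w,\vJ)$. By Lemma~\ref{lem.trace}(1) we may assume $\vH=\vJ.\vI$ with $\vI\in\inv(\cB)^\ast$. The last letter of $\vI$ is disjoint from some $B\in\cB$, so a $\simeq_B$-step removes it. Repeating this, we reach $(v,\vJ)$. Finally $\see_B(\vJ)\subseteq B\cup S$, so $u\sim_{B\cup S}u'$ implies $(u,\vJ)\simeq_B(u',\vJ)$. Therefore $(v,\vJ)\simeq_\cB(w,\vJ)$.
\end{proof}

\begin{example}
Let $\cB=\{\{a\},\{b\}\}$ and $\vG=ac.ab.bc$. Then $\partial_\cB(\vG)=ac.ab$ and $\see_\cB(\vG)=\{abc\}$. So $a$ and $b$ commonly know what holds in all $\sim_{abc}$-related worlds after $ac.ab$ and any further resolutions that they do not both attend.
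\end{example}

{\bf Translation.}
Let $\Sigma$ be the set of groups with at least two members, and let $\Sigma_\cB:=\Sigma\cap\inv(\cB)$. For $\vG\in\Sigma^\ast$ define $\phi^{\vG}\in\lang_C$ as follows. The map $\phi\mapsto\phi^{\vG}$ fixes atoms and $\top$, commutes with $\neg$ and $\wedge$, and
\[
(R_E\phi)^{\vG}:=\begin{cases}\phi^{\vG.E}&\text{if }E\in\Sigma\\ \phi^{\vG}&\text{otherwise,}\end{cases}
\qquad
(C_\cB\phi)^{\vG}:=C_{\see_\cB(\vG)}\bigwedge\{\phi^{\partial_\cB(\vG).\vI}\mid\vI\in\Sigma_\cB^\ast\}.
\]
The conjunction is over a \emph{set} of formulas, listed without repetition in some fixed way. By induction on $\phi$, the set $\{\phi^{\vG}\mid\vG\in\Sigma^\ast\}$ is finite, since there are finitely many families and a finite set has finitely many subsets. So all these conjunctions are finite. For any history $\vG$, let $\vG^\circ$ be the result of deleting the letters outside $\Sigma$.

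\begin{lemma}\label{lem.tr}
$M,w,\vG\models\phi$ iff $M,w\models_s\phi^{\vG^\circ}$.
\end{lemma}
\begin{proof}
If $E\notin\Sigma$ is visible to a family $\cC$, then $\cC+E=\cC$. By induction on $\vG$ we get $\partial_\cB(\vG)^\circ=\partial_\cB(\vG^\circ)$ and $\see_\cB(\vG)=\see_\cB(\vG^\circ)$. The lemma follows by induction on $\phi$, using Proposition~\ref{prop.key} for $C_\cB$.
\end{proof}

\begin{corollary}\label{cor.large}
Let $|A\setminus B|\leq1$. Then $M,w,\vG\models D_B\phi$ iff $M,v,\vG\models\phi$ for all $v$ with $w\sim_{\see_B(\vG)}v$.
\end{corollary}
\begin{proof}
All letters of $\Sigma$ are visible to $\{B\}$. So every history $\vH=\partial_{\{B\}}(\vG).\vI$ in Proposition~\ref{prop.key} has $\vH^\circ=\vG^\circ$, and Lemma~\ref{lem.tr} applies.
\end{proof}

\section{Axiomatization}\label{sec.ax}

The axiomatization {\bf RAC} is given in Table~\ref{tab}, and $\vdash$ denotes derivability in it. Since $A$ is finite, there are finitely many schemata, once (taut) is replaced by a finite propositional basis. As usual, (RA) is for atoms only. The work of the infinitary rule of {\bf RAD} is done by the induction axiom (RI), which propagates a formula along invisible resolutions.

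\begin{table}[ht]
\centering
\begin{tabular}{lll}
(taut)&propositional tautologies&\\
(K)&$C_\cB(\phi\imp\psi)\imp(C_\cB\phi\imp C_\cB\psi)$&\\
(T)&$C_\cB\phi\imp\phi$&\\
(5)&$\neg C_\cB\phi\imp C_\cB\neg C_\cB\phi$&\\
(CD)&$C_\cB\phi\imp D_B\phi$&if $B$ includes a member of $\cB$\\
(CI)&$\phi\wedge C_\cB(\phi\imp\bigwedge_{B\in\cB}D_B\phi)\imp C_\cB\phi$&\\[3pt]
(RA)&$R_Ep\eq p$&\\
(RN)&$R_E\neg\phi\eq\neg R_E\phi$&\\
(RC)&$R_E(\phi\wedge\psi)\eq(R_E\phi\wedge R_E\psi)$&\\
(RS)&$R_E\phi\eq\phi$&if $|E|\leq1$\\
(RP)&$R_ER_F\phi\eq R_FR_E\phi$&if $E\cap F=\emptyset$\\
(RU)&$R_EC_\cB\phi\eq C_\cB\phi$&if $E\in\inv(\cB)$\\
(RV)&$R_EC_\cB\phi\imp C_{\cB+E}R_E\phi$&if $E\notin\inv(\cB)$\\
(RI)&$C_{\cB+E}R_E\phi\wedge R_EC_\cB\bigwedge_{F\in\inv(\cB)}(\phi\imp R_F\phi)\imp R_EC_\cB\phi$&if $E\notin\inv(\cB)$\\[3pt]
(MP)&from $\phi$ and $\phi\imp\psi$ infer $\psi$&\\
(NecC)&from $\phi$ infer $C_\cB\phi$&\\
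(NecR)&from $\phi$ infer $R_E\phi$&
\end{tabular}
\caption{Axiomatization {\bf RAC}}\label{tab}
\end{table}

\begin{theorem}[Soundness]\label{thm.sound}
If $\vdash\phi$, then $\phi$ is $\ast$-valid.
\end{theorem}
\begin{proof}
The rules clearly preserve $\ast$-validity. The first six axioms hold because $\simeq_\cB$ is the equivalence relation generated by the $\simeq_B$ with $B\in\cB$, and $B'\subseteq B$ implies ${\simeq_B}\subseteq{\simeq_{B'}}$. Axioms (RA), (RN) and (RC) are immediate. Axiom (RS) follows from Lemma~\ref{lem.tr}, (RP) from (\ref{eq.swap}), and (RU) from Proposition~\ref{prop.key}.

For the last two axioms, fix a state $(w,\vG)$ and a letter $E$ visible to $\cB$. Put $\vJ=\partial_{\cB+E}(\vG)$, so that $\partial_\cB(\vG.E)=\vJ.E$. Let $v$ range over the worlds with $w\sim_\cC v$, where $\cC=\see_\cB(\vG.E)=\see_{\cB+E}(\vG)$. By Proposition~\ref{prop.key}, at $(w,\vG)$:
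\begin{itemize}
\item $R_EC_\cB\phi$ says that $\phi$ holds at all $(v,\vJ.E.\vI)$ with $\vI\in\inv(\cB)^\ast$;
\item $C_{\cB+E}R_E\phi$ says that $\phi$ holds at all $(v,\vJ.\vI.E)$ with $\vI\in\inv(\cB+E)^\ast$.
\end{itemize}
The first implies the second by (\ref{eq.inv}) and (\ref{eq.swap}), which is (RV). In (RI), the first conjunct gives $\phi$ at all $(v,\vJ.E)$. The second carries $\phi$ from $(v,\vJ.E.\vI)$ to $(v,\vJ.E.\vI.F)$ whenever $\vI.F\in\inv(\cB)^\ast$. Induction on $\vI$ gives the conclusion.
\end{proof}

{\bf Deriving the translation.}
Each $C_\cB$ is an S5 modality in {\bf RAC}, and each $R_E$ is a normal modality commuting with the Boolean connectives. We may therefore replace provable equivalents anywhere. Call $\chi$ \emph{$\cB$-persistent} if $\vdash\chi\imp R_F\chi$ for all $F\in\inv(\cB)$. For such formulas there is a reduction law.

\begin{lemma}\label{lem.pers}
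If $\chi$ is $\cB$-persistent, then $\vdash R_{\vG}C_\cB\chi\eq C_{\see_\cB(\vG)}R_{\partial_\cB(\vG)}\chi$.
\end{lemma}
\begin{proof}
We use induction on the history, for all $\cB$ and $\chi$. The case $\epsilon$ is trivial. Consider $\vG.E$. If $E$ is invisible, apply (RU) and the induction hypothesis. If $E$ is visible, then (NecC) and (NecR) yield the second conjunct of (RI) for $\chi$. Together with (RV) we get $\vdash R_EC_\cB\chi\eq C_{\cB+E}R_E\chi$.

Moreover, $R_E\chi$ is $(\cB+E)$-persistent. Indeed, for $F\in\inv(\cB+E)$, (\ref{eq.inv}) gives $\vdash R_E\chi\imp R_ER_F\chi$ and allows us to swap $R_E$ and $R_F$ by (RP). So the induction hypothesis gives
\[\vdash R_{\vG}R_EC_\cB\chi\eq C_{\see_{\cB+E}(\vG)}R_{\partial_{\cB+E}(\vG)}R_E\chi,\]
which is the claim for $\vG.E$.
\end{proof}

\begin{lemma}\label{lem.prov}
For all $\phi\in\lang_{CR}$ and $\vG\in\Sigma^\ast$, $\vdash R_{\vG}\phi\eq\phi^{\vG}$.
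\end{lemma}
\begin{proof}
We use induction on $\phi$, for all $\vG$. The cases other than $C_\cB\psi$ follow from (RA), (NecR), (RN), (RC) and (RS). For $C_\cB\psi$, let $\chi$ be the finite conjunction $\bigwedge\{\psi^{\vI}\mid\vI\in\Sigma_\cB^\ast\}$. For $\vJ\in\Sigma^\ast$, the induction hypothesis makes $R_{\vJ}(\psi^{\vI})$, $R_{\vJ}R_{\vI}\psi$ and $\psi^{\vJ.\vI}$ provably equivalent. Hence
\begin{equation}\label{eq.chi}
\vdash R_{\vJ}\chi\eq\bigwedge\{\psi^{\vJ.\vI}\mid\vI\in\Sigma_\cB^\ast\}.
\end{equation}
If $\vJ$ is a single letter of $\Sigma_\cB$, all conjuncts on the right are conjuncts of $\chi$. With (RS) for the letters outside $\Sigma$, this shows that $\chi$ is $\cB$-persistent.

For $\vI\in\Sigma_\cB^\ast$ we have $\vdash C_\cB\psi\imp R_{\vI}C_\cB\psi$ by (RU), and so $\vdash C_\cB\psi\imp R_{\vI}\psi$ by (T). Thus $\vdash C_\cB\psi\imp\chi$. Also $\vdash\chi\imp\psi$, by the conjunct $\psi^\epsilon$. In S5 it follows that $\vdash C_\cB\psi\eq C_\cB\chi$. Now apply Lemma~\ref{lem.pers}, and then (\ref{eq.chi}) with $\vJ=\partial_\cB(\vG)$.
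\end{proof}

{\bf Saturated sets of types.}
What remains is static completeness. We prove it in a form that also serves the next section. Let $\theta\in\lang_C$ and let $\Phi$ be its set of subformulas. A \emph{type} is a set $x\subseteq\Phi$ that respects $\top$, $\neg$ and $\wedge$, and contains $\xi$ whenever it contains some $C_\cC\xi$. Write $x\asymp_By$ if $x$ and $y$ agree on all $C_\cC\xi\in\Phi$ such that $B$ includes a member of $\cC$. These are equivalence relations, and they get finer as $B$ grows. A \emph{$\cB$-path} is a finite sequence of types in which each step is in $\asymp_B$ for some $B\in\cB$. A set $S$ of types is \emph{saturated} if, for all $x\in S$ and $C_\cB\xi\in\Phi\setminus x$, some $\cB$-path within $S$ leads from $x$ to a type without $\xi$.

\begin{lemma}\label{lem.types}
The formula $\theta$ is statically satisfiable iff it belongs to a member of a saturated set. In that case it has a finite model.
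\end{lemma}
\begin{proof}
The types of the worlds of a model form a saturated set, since $\sim_B$-related worlds have $\asymp_B$-related types.

For the converse we use a variant of the construction in \cite{BD,BDL}. Let $S$ be saturated and $\theta\in x_0\in S$. Restricting $S$ to the $\asymp_\emptyset$-class of $x_0$ keeps it saturated, so assume that $\asymp_\emptyset$ is universal on $S$. For each non-empty $B$ choose $h_B:S\to\mathbb Z/|S|\mathbb Z$ with $h_B(x)=h_B(y)$ iff $x\asymp_By$. The worlds are the pairs $(x,f)$ where $x\in S$ and $f$ assigns residues to the pairs $(B,b)$ with $b\in B\subseteq A$, subject to
\[\textstyle\sum_{b\in B}f(B,b)=h_B(x)\quad\text{for all non-empty }B.\]
Every $x\in S$ occurs in a world. Let $p$ hold at $(x,f)$ iff $p\in x$, and let $(x,f)\sim_a(y,g)$ iff $f(B,a)=g(B,a)$ for all $B\ni a$.

If $(x,f)\sim_B(y,g)$, then $x\asymp_By$: for non-empty $B$, compare the two sums. Conversely, let $(x,f)$ be a world and $x\asymp_By\in S$. For non-empty $B'\subseteq B$ we have $h_{B'}(x)=h_{B'}(y)$. For each $B'\not\subseteq B$, change $f(B',b)$ for one $b\in B'\setminus B$ so that the sum becomes $h_{B'}(y)$. This gives a world $(y,g)$ with $(x,f)\sim_B(y,g)$.

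So $\sim_\cB$-paths project to $\cB$-paths in $S$, and $\cB$-paths in $S$ lift. By induction on $\xi\in\Phi$ we get $(x,f)\models_s\xi$ iff $\xi\in x$. In the modal case, if $C_\cB\xi\in x$, then all types on $\cB$-paths from $x$ contain $C_\cB\xi$ and hence $\xi$. If $C_\cB\xi\notin x$, saturation provides a counterexample.
\end{proof}

\begin{lemma}\label{lem.cons}
If $\theta\in\lang_C$ and $\not\vdash\neg\theta$, then $\theta$ is statically satisfiable.
\end{lemma}
\begin{proof}
For $x\subseteq\Phi$, let $\hat x$ be the conjunction of the members of $x$ and the negations of the other members of $\Phi$. Let $S$ consist of the $x$ with $\not\vdash\neg\hat x$. These are types, one of them contains $\theta$, and $\vdash\bigvee_{x\in S}\hat x$. We show that $S$ is saturated.

Let $x\in S$ and $C_\cB\xi\in\Phi\setminus x$. Let $Y$ be the set of types reached from $x$ by $\cB$-paths in $S$, and let $\eta=\bigvee_{y\in Y}\hat y$. Take $y\in Y$, $z\in S\setminus Y$ and $B\in\cB$. Then $y$ and $z$ disagree on some $C_\cC\zeta$ such that $B$ includes a member of $\cC$. Introspection for $C_\cC$ and (CD) give $\vdash\hat y\imp D_B\neg\hat z$. Hence $\vdash\eta\imp D_B\eta$ for all $B\in\cB$, and $\vdash\eta\imp C_\cB\eta$ by (CI). If all members of $Y$ contained $\xi$, we would get $\vdash\hat x\imp C_\cB\xi$, contradicting $x\in S$.
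\end{proof}

\begin{theorem}[Completeness]\label{thm.complete}
For every finite non-empty $A$ and every $\phi\in\lang_{CR}$, the following are equivalent: (1) $\vdash\phi$; (2) $\phi$ is $\ast$-valid; (3) $\phi$ is $\epsilon$-valid; (4) $\phi^\epsilon$ is statically valid.
\end{theorem}
\begin{proof}
Theorem~\ref{thm.sound} takes us from (1) to (2), and (2) trivially implies (3). Lemma~\ref{lem.tr} takes us from (3) to (4). Given (4), Lemma~\ref{lem.cons} applied to $\neg\phi^\epsilon$ yields $\vdash\phi^\epsilon$, and so $\vdash\phi$ by Lemma~\ref{lem.prov}.
\end{proof}

There is thus a single notion of satisfiability, and by Lemma~\ref{lem.types} every satisfiable formula holds in a model with finitely many worlds. The derivations above only need the singleton families, the families of $\phi$, and those obtained from them by repeatedly passing from $\cB$ to $\cB+E$ for a visible $E$. For $D_B$ and for ordinary common knowledge, $\cB+E$ is a singleton. So {\bf RAC} remains complete when restricted to $\lang_{DR}$, with or without ordinary common knowledge.

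\section{Complexity}\label{sec.cx}

In this section $A$ is fixed and is not part of the input. We first bound the size of $\phi^\epsilon$, and then prove matching lower bounds.

{\bf Short subsequences.}
For $\vG,\vH\in\Sigma^\ast$, write $\vG\equiv_m\vH$ if they have the same subsequences of length at most $m$. This is Simon's congruence \cite{Simon}, and it is compatible with concatenation. Let $c(m)$ be its number of classes. For $|A|=2$ there is one letter, and $c(m)=m+1$. Over a fixed alphabet of $k\geq2$ letters the number of classes is $2^{\Theta(m^{k-1}\log m)}$ \cite[Theorem 1.2]{KKS}. So $c(m)$ is at most exponential in a polynomial of $m$.

\begin{lemma}\label{lem.simon}
If $\vG\equiv_{m+|A|}\vH$, then $\partial_\cB(\vG)\equiv_m\partial_\cB(\vH)$ and $\see_\cB(\vG)=\see_\cB(\vH)$.
\end{lemma}
\begin{proof}
Let $\vec U\sqsubseteq\partial_\cB(\vG)$ have length at most $m$. Extend it to $\vJ\sqsubseteq\partial_\cB(\vG)$ by adding, for each agent of $\ag(\partial_\cB(\vG))$, the last occurrence in $\partial_\cB(\vG)$ containing that agent. An invisible occurrence in $\partial_\cB(\vG)$ meets a later one, and hence a later one among these last occurrences. So $\partial_\cB(\vJ)=\vJ$. As $|\vJ|\leq m+|A|$ we have $\vJ\sqsubseteq\vH$, and so $\vJ\sqsubseteq\partial_\cB(\vH)$ by Lemma~\ref{lem.scan}(1). Thus $\vec U\sqsubseteq\partial_\cB(\vH)$ and $\ag(\partial_\cB(\vG))=\ag(\vJ)\subseteq\ag(\partial_\cB(\vH))$. We conclude by symmetry.
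\end{proof}

\begin{lemma}\label{lem.size}
Let $m=|A|\cdot|\phi|$. For each subformula $\psi$ of $\phi$, the formula $\psi^{\vG}$ only depends on the $\equiv_m$-class of $\vG$. The formula $\phi^\epsilon$ has $O(|\phi|\,c(m)^2)$ distinct subformulas, and can be computed, with shared subformulas, in time $2^{|\phi|^{O(1)}}$.
\end{lemma}
\begin{proof}
If the $C$-modalities in $\psi$ are nested to depth at most $d$, then $\vG\equiv_{d|A|}\vH$ implies $\psi^{\vG}=\psi^{\vH}$. This follows by induction on $\psi$ from Lemma~\ref{lem.simon} and compatibility with concatenation. Each subformula $\psi$ thus has at most $c(m)$ translations, and each conjunction in the definition has at most $c(m)$ conjuncts.

Represent a class by its set of subsequences of length at most $m$. A breadth-first search from $\epsilon$ finds all classes, a representative of each, and the effect of appending a letter, within the stated time. The classes of the histories $\partial_\cB(\vG).\vI$ are those reachable from that of $\partial_\cB(\vG)$ by letters of $\Sigma_\cB$. So all $\psi^{\vG}$ can be computed bottom-up.
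\end{proof}

\begin{proposition}\label{prop.upper}
Satisfiability for $\lang_{CR}$ is in \textsc{2ExpTime}. It is in \textsc{NExpTime} if $|A|=3$, in \textsc{ExpTime} if $|A|=2$, and in NP if $|A|=1$.
\end{proposition}
\begin{proof}
We test $\theta=\phi^\epsilon$ for static satisfiability. Let $\Phi$ be its set of subformulas and $m=|A|\cdot|\phi|$. Starting from all types, repeatedly delete a type that violates saturation. No member of a saturated set is ever deleted, so we obtain the largest saturated set, in time $2^{O(|\Phi|)}$. Lemmas~\ref{lem.types} and~\ref{lem.size} give the general bound and the bound for two agents.

Let $|A|=3$. Call $C_\cC\xi\in\Phi$ \emph{outer} if $\cC\neq\{A\}$. Every modal formula in $\Phi$ is $(C_\cB\psi)^{\vG}$ for a subformula $C_\cB\psi$ of $\phi$, and is determined by that subformula and the $\equiv_m$-class of $\partial_\cB(\vG)$. If it is outer, then $\ag(\partial_\cB(\vG))\neq A$. With three agents, $\partial_\cB(\vG)$ is then a possibly empty repetition of one two-element group. So there are at most $(3m+1)|\phi|$ outer formulas.

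The \emph{profile} of a type is its set of outer formulas. For $B\neq A$, whether $x\asymp_By$ only depends on the profiles of $x$ and $y$. A $\asymp_A$-class has at most $2^{|\phi|}$ members, as they are determined by their atoms. Now let $S$ be saturated with $\theta\in x_0\in S$. Select $x_0$. For each profile occurring in $S$, select a member of $S$ with that profile, and also, for each $\xi\in\Phi$, one with that profile and without $\xi$ if there is one. Let $S'$ be the union of the $\asymp_A$-classes in $S$ of the selected types. Its size is $2^{|\phi|^{O(1)}}$.

The set $S'$ is saturated. Given $x\in S'$ and $C_\cB\xi\in\Phi\setminus x$, take a $\cB$-path in $S$ from $x$ to a type without $\xi$. If $\cB=\{A\}$, the path lies in $S'$. Otherwise we may assume that all its steps are for members of $\cB$ other than $A$, since ${\asymp_A}\subseteq{\asymp_B}$ for all $B$. Replace each type after $x$ by a selected type with the same profile, choosing the last one without $\xi$. This is a $\cB$-path in $S'$. We can therefore guess an exponentially large set of types, and check in exponential time that it is saturated and has a member containing $\theta$.

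If $A=\{a\}$, then $\theta$ is $\phi$ with its resolutions erased, and its modalities are $K_a$ and the universal modality. In a model of $\theta$, keep a world satisfying it and a counterexample to each false universal subformula. In each $\sim_a$-class met so far, also keep a counterexample to each subformula $K_a\xi$ that is false there. This submodel has $O(|\phi|^2)$ worlds and preserves the truth values of all subformulas.
\end{proof}

{\bf Histories as pointers.}
Fix $n\geq1$, distinct agents $a,b,c$, an atom $p$, and a group $B\supseteq abc$ with $|A\setminus B|\leq1$. For $x\in\{0,1\}^n$, the history $\vG_x$ consists of $n$ blocks. Block $i$ is $ac.bc$ if $x_i=0$, and $ac.bc.ab$ if $x_i=1$. Define
\[
\pi_i:=(K_cK_aK_b)^{n-i}\,K_aK_b\,(K_cK_aK_b)^{i-1}p,\qquad\quad U\psi:=(K_bK_aK_c)^n\psi .
\]
A $\simeq_t$-step can leave the state unchanged, or append a letter not containing $t$. So if $U\psi$ holds at $(w,\epsilon)$, then $\psi$ holds at $(w,\epsilon)$ and at every $(w,\vG_x)$.

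\begin{lemma}\label{lem.pointer}
Let $M,w,\epsilon\models K_ap\wedge\neg D_{A\setminus\{a\}}p$. Then $M,w,\vG_x\models D_B\pi_i$ iff $x_i=1$.
\end{lemma}
\begin{proof}
The hypothesis says that $p$ holds throughout the $\sim_a$-class of $w$ and fails at some $u$ with $w\sim_{A\setminus\{a\}}u$. Write $\pi_i=K_{t_1}\cdots K_{t_k}p$, where $t_k=b$. Put $\vJ_0=\vG_x$ and $\vJ_j=\partial_{t_j}(\vJ_{j-1})$.

The letters $ab,ac,bc$ meet pairwise, so on these histories $\partial_t$ just deletes the final letters that do not contain $t$. Applying $\partial_c,\partial_a,\partial_b$ in this order therefore deletes exactly the last block. Applying only $\partial_a,\partial_b$ deletes the last block if it is $ac.bc$, and deletes nothing if it is $ac.bc.ab$. Hence $\vJ_k$ is empty if $x_i=0$, and is the first block if $x_i=1$.

If $x_i=0$, then $\see_b(\vJ_{k-1})=\{b\}$, and
\[(w,\vJ_0)\simeq_{t_1}(w,\vJ_1)\simeq_{t_2}\cdots\simeq_{t_{k-1}}(w,\vJ_{k-1})\simeq_b(u,\epsilon).\]
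So $\pi_i$ and $D_B\pi_i$ fail at $(w,\vG_x)$.

If $x_i=1$, every $\vJ_j$ contains the letter $ac$. Let $w\sim_av$, and unfold $\pi_i$ at $(v,\vG_x)$ by Proposition~\ref{prop.key}. By induction on $j$ and Lemma~\ref{lem.scan}(1), each past computed in step $j$ has $\vJ_j$ as a subsequence. So the view used in that step contains $a$. All worlds reached are thus in the $\sim_a$-class of $w$, and $\pi_i$ holds at $(v,\vG_x)$. As $a\in B$, Corollary~\ref{cor.large} gives $M,w,\vG_x\models D_B\pi_i$.
\end{proof}

The \emph{pointer} at an arbitrary state of an arbitrary model is the vector of truth values of $D_B\pi_1,\dots,D_B\pi_n$. It is constant on $\simeq_B$-classes. The \emph{address} of a world is the vector of truth values of atoms $r_1,\dots,r_n$. Take further atoms $q_\gamma$, for $\gamma$ in a finite alphabet $\Gamma$. We say that $w$ \emph{stores $\gamma$ at $y$} if some $v$ with $w\sim_Av$ has address $y$ and satisfies $q_\gamma$.

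We use maps $f:\{0,1\}^n\to\{0,1\}^n$ that are constant, are the identity, or add $\pm1$ cyclically to the number written in a block of bits. The relation $y=f(x)$ then has a Boolean formula $\rho_f(x,y)$ of size polynomial in $n$. Put
\[
\cell(f,\gamma):=\hat D_A\bigl(q_\gamma\wedge\rho_f(D_B\pi_1,\dots,D_B\pi_n,r_1,\dots,r_n)\bigr).
\]
By Corollary~\ref{cor.large}, at every state $(w,\vG)$, with pointer $x$, we have
\begin{equation}\label{eq.cell}
M,w,\vG\models\cell(f,\gamma)\quad\text{iff}\quad w\text{ stores }\gamma\text{ at }f(x).
\end{equation}
Let $\word$ say that $\cell(\id,\gamma)$ holds for exactly one $\gamma\in\Gamma$.

\begin{proposition}\label{prop.three}
If $|A|=3$, satisfiability is \textsc{NExpTime}-hard for formulas whose only modalities are $D_B$ with $B\neq\emptyset$.
\end{proposition}
\begin{proof}
The following problem is \textsc{NExpTime}-hard \cite[Section 6.1]{BGG}. We are given a finite set $\Gamma$ of tiles, relations $T_1,T_2\subseteq\Gamma^2$, a number $k$ in unary, and tiles $\gamma_0,\dots,\gamma_{\ell-1}$ with $\ell\leq2^k$. We ask whether the $2^k\times2^k$ torus can be tiled with horizontal neighbours in $T_1$, vertical neighbours in $T_2$, and $\gamma_j$ at $(j,0)$ for $j<\ell$.

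Take $n=2k$ and $B=A$, and read addresses as points of the torus. Let $f_1$ and $f_2$ give the right and upper neighbour, and let $g_j$ be constantly $(j,0)$. Put
\[
\Theta:=\word\wedge\bigwedge_{j<\ell}\cell(g_j,\gamma_j)\wedge\bigwedge_{i=1,2}\ \bigwedge_{(\gamma,\gamma')\notin T_i}\neg\bigl(\cell(\id,\gamma)\wedge\cell(f_i,\gamma')\bigr),
\]
and consider the formula $K_ap\wedge\neg D_{bc}p\wedge U(p\imp\Theta)$, of polynomial size.

If it holds at $(w,\epsilon)$, then $\Theta$ holds at each $(w,\vG_x)$, where the pointer is $x$ by Lemma~\ref{lem.pointer}. By (\ref{eq.cell}), $w$ stores exactly one tile at each point, and these form a tiling.

Conversely, given a tiling, take one world for each point, with that address, the atom of its tile, and $p$ true. Relate these worlds for all agents. Add one world with $p$ false, related to the others for $b$ and $c$ only. By (\ref{eq.cell}), $p\imp\Theta$ holds at every state, whatever the pointer. So the formula holds at $(w,\epsilon)$ for every $p$-world $w$.
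\end{proof}

With a fourth agent there are two different relations along which a pointer can be carried. By alternating them, we link exponentially large configurations into a tree.

\begin{proposition}\label{prop.four}
If $|A|\geq4$, satisfiability is \textsc{2ExpTime}-hard for formulas whose only modalities are $D_B$ with $B\neq\emptyset$. If $|A|=2$, satisfiability for $\lang_{DR}$ is \textsc{ExpTime}-hard.
\end{proposition}
\begin{proof}
We reduce from the following game. We are given an alphabet $\Gamma$ with a set of \emph{rejecting} symbols, maps $\delta_0,\delta_1:\Gamma^3\to\Gamma$, a number $n$, and an initial configuration $u^0\in\Gamma^{2^n}$, presented as an explicit prefix followed by blanks. Move $j$ turns $u$ into $\delta_j(u)$, where $\delta_j(u)_y=\delta_j(u_{y-1},u_y,u_{y+1})$ with indices modulo $2^n$. Players $0$ and $1$ move in turn forever, starting with player $0$, who wins if no rejecting symbol ever appears.

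This game expresses acceptance by a space-bounded alternating Turing machine in the usual normal form: binary branching, strict alternation, all computations halting, and halting configurations repeated forever. Alternating exponential space is \textsc{2ExpTime} and alternating polynomial space is \textsc{ExpTime} \cite{CKS}. So deciding whether player $0$ wins is \textsc{2ExpTime}-hard for $n$ in unary, and \textsc{ExpTime}-hard for $2^n$ in unary.

\emph{The formula.} Let $a,b,c_0,c_1$ be distinct agents and $B_i:=A\setminus\{c_{1-i}\}$. Take atoms $p_t$ for $t\in A$, and atoms $e,s,o$. Write $e_0,e_1$ for $\neg e,e$, and $s_0,s_1$ for $\neg s,s$. Here $e$ gives the player to move, $s$ gives the previous move, and $o$ marks the start. A superscript $i\in\{0,1\}$ refers to the pointer construction for the agents $a,b,c_i$, the atom $p_a$ and the group $B_i$. Both constructions use the same atoms $r_1,\dots,r_n$ and $q_\gamma$.

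Let $\mathsf{init}$ say, using $\cell^0$ with constant maps, that the prefix of $u^0$ is stored, and that $\cell^0(\id,\text{blank})$ holds if pointer $0$ lies beyond that prefix. Put
\[
\main:=\bigwedge_{t\in A}p_t,\qquad\fresh:=\bigwedge_{t\in A}\bigl(K_tp_t\wedge\neg D_{A\setminus\{t\}}p_t\bigr).
\]
Note that $\fresh$ implies $\main$. Let $\Theta$ be the conjunction of the following formulas, for all $i,j\in\{0,1\}$ and $\alpha,\beta,\gamma\in\Gamma$:
\begin{align}
&\main\imp\word^0\wedge(o\imp\mathsf{init})\wedge\textstyle\bigwedge_{\gamma'\text{ rejecting}}\neg\cell^0(\id,\gamma')\label{f1}\\
&\main\wedge e_i\wedge\cell^i(\id-1,\alpha)\wedge\cell^i(\id,\beta)\wedge\cell^i(\id+1,\gamma)\notag\\
&\qquad\qquad\imp D_{B_i}\bigl(\main\wedge e_{1-i}\wedge s_j\imp\cell^i(\id,\delta_j(\alpha,\beta,\gamma))\bigr)\label{f2}\\
&\fresh\wedge e_0\imp\hat D_{B_0}(\fresh\wedge e_1)\label{f3}\\
&\fresh\wedge e_1\imp\hat D_{B_1}(\fresh\wedge e_0\wedge s_j)\label{f4}
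\end{align}
The formula $\phi:=\fresh\wedge e_0\wedge o\wedge K_a(U^0\Theta\wedge U^1\Theta)$ can be written in polynomial time. We show that it is satisfiable iff player $0$ wins.

\emph{From a model to a strategy.} Let $M,w_0,\epsilon\models\phi$. Call $w$ \emph{good} if $w_0\sim_aw$ and $M,w,\epsilon\models\fresh$. For good $w$, $\Theta$ holds at $(w,\epsilon)$ and at every $(w,\vG^i_x)$, and at the latter pointer $i$ is $x$ by Lemma~\ref{lem.pointer}. By (\ref{f1}) and (\ref{eq.cell}), a good $w$ stores exactly one symbol at each address. These symbols form a configuration $u(w)$ without rejecting symbols, and $u(w_0)=u^0$.

Suppose that $w$ and $v$ are good, $w\sim_{B_i}v$, $w$ satisfies $e_i$, and $v$ satisfies $e_{1-i}\wedge s_j$. As $\see_{B_i}(\vG^i_x)=B_i$, we have $(w,\vG^i_x)\simeq_{B_i}(v,\vG^i_x)$ for all $x$. So (\ref{f2}) gives $u(v)=\delta_j(u(w))$. Now apply (\ref{f3}) and (\ref{f4}) at $(w,\epsilon)$. By Corollary~\ref{cor.large} and $a\in B_i$, their witnesses are good worlds. So a good $e_0$-world has such a $v$ for some $j$, and a good $e_1$-world has one for each $j$. Player $0$ wins by following good worlds.

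\emph{From a strategy to a model.} Take the tree of plays of a winning strategy. Nodes of even depth have one child, and nodes of odd depth have two. Label the edges from a node to its children by $B_i$, where $i$ is the parity of the depth of the node. To each node attach, for each $t\in A$, an extra \emph{$t$-leaf} by an edge labelled $A\setminus\{t\}$. Each node carries $2^n$ worlds, one per address, and each leaf carries one world. Two worlds are $\sim_t$-related iff $t$ belongs to every label on the path between their carriers. So the $\sim_A$-classes are the nodes and the leaves.

Let $p_t$ be false exactly at the $t$-leaves, so that $\main$ holds exactly at nodes. At the worlds of a node, let the $q_\gamma$ give the symbol of its configuration at the world's address, $e$ the parity of its depth, and $s$ the move leading to it. Let $o$ hold only at the root. All remaining values are false.

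We claim that $\Theta$ holds at \emph{every} state $(w,\vG)$. At leaves all antecedents fail, so let $w$ belong to a node. Formula (\ref{f1}) holds by (\ref{eq.cell}), whatever the pointer. For (\ref{f2}), let the node have parity $i$ and let $(w,\vG)\simeq_{B_i}(v,\vH)$. Then pointer $i$ is the same at both states, and $w\sim_{B_i}v$. The edges to the parent of the node and to its grandchildren are labelled $B_{1-i}$, which does not include $B_i$. So if $v$ satisfies $\main\wedge e_{1-i}\wedge s_j$, it belongs to the child reached by move $j$, and (\ref{eq.cell}) gives (\ref{f2}).

For (\ref{f3}) and (\ref{f4}), first suppose that some letter of $\vG$ is in $\Sigma$, and let $t$ be one of its members. Then $\see_{A\setminus\{t\}}(\vG)=A$, so $D_{A\setminus\{t\}}p_t$ holds and $\fresh$ fails at $(w,\vG)$. Otherwise we may assume $\vG=\epsilon$, by Lemma~\ref{lem.tr}. At the empty history $\fresh$ holds at all worlds of all nodes: no $t$-leaf is $\sim_t$-related to a node, and each node is $\sim_{A\setminus\{t\}}$-related to its $t$-leaf. So the children of the node provide the required witnesses. This proves the claim, and $\phi$ holds at the root with the empty history.

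\emph{Two agents.} Let $A=\{c_0,c_1\}$, define $B_i$ as before, and let $2^n$ be given in unary. For $x\in\{0,1\}^n$, define $\Theta_x$ like $\Theta$, with the truth constants of $x$ in place of the pointer formulas. Then $\fresh\wedge e_0\wedge o\wedge D_\emptyset\bigwedge_x\Theta_x$ has polynomial size. Both directions go through as above, where now every world satisfying $\fresh$ at $\epsilon$ is good, and $\Theta_x$ at $(w,\epsilon)$ replaces $\Theta$ at $(w,\vG^i_x)$.
\end{proof}

\begin{theorem}[Complexity]\label{thm.complexity}
Let $A$ be fixed. For both $\lang_{DR}$ and $\lang_{CR}$, satisfiability is NP-complete if $|A|=1$, \textsc{ExpTime}-complete if $|A|=2$, \textsc{NExpTime}-complete if $|A|=3$, and \textsc{2ExpTime}-complete if $|A|\geq4$. For $|A|\geq3$ the lower bounds need neither resolution modalities, nor common knowledge, nor the empty group.
\end{theorem}
\begin{proof}
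Combine Propositions~\ref{prop.upper}, \ref{prop.three} and~\ref{prop.four} with the NP-hardness of propositional satisfiability.
\end{proof}

\section{Conclusion and further research}\label{sec.end}

We extended the logic of \cite{BDL} with common distributed knowledge, axiomatized it by finitely many schemata, and determined its complexity for each fixed number of agents. This answers questions (i)--(iv) and (vii) in the conclusion of that paper. Common knowledge does not raise the complexity, but asynchrony does. Static satisfiability for $\lang_C$ is in \textsc{ExpTime}, by the elimination procedure above, whereas asynchronous satisfiability for the same formulas is \textsc{2ExpTime}-complete from four agents on.

Some questions remain. (i) What is the complexity when $A$ is part of the input? The degree of the polynomial in Lemma~\ref{lem.size} grows with $A$. (ii) Lemma~\ref{lem.tr} shows that, at the empty history, every formula defines a property that is statically definable in $\lang_C$. Which static properties arise in this way? (iii) Do the results survive when only some groups may meet, or when a commonly known protocol restricts the histories?

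\end{document}
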